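# A Short Proof of Global Convergence of Online BP Training with Dynamic Learning Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*— Zhang, Xu, Huang, and Wang studied online backpropagation (BP) training with a learning rate driven by an estimate of the minimum error. Their main theorem states that, for convex individual errors with bounded gradients and a coercive total error: 1) the error tends to its global minimum; and 2) the weights converge to a global minimizer if they have at most countably many limit points. We give a self-contained proof of about one page. Both conclusions come from one observation: a cycle that moves the weights away from some minimizer must have a small error and a small learning rate. The proof needs no induction over cases and no connectedness of the limit set. It also weakens the condition $\sum\delta_m^2=\infty$ on the level offsets to $\sum\delta_m=\infty$, which is sharp.**

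***Index Terms*— Dynamic learning rate, global convergence, incremental gradient method, online BP training, Polyak step size.**

## I. Introduction

Online BP training corrects the weights of a network after each training example. When the examples are presented cyclically, it is the incremental gradient method for a finite sum of error functions. Its deterministic convergence under diminishing learning rates was analyzed in [2]–[4], among other works.

Zhang *et al.* [1] instead let the learning rate depend on the observed error. Their rule descends from Polyak's step size [5] through the target-level rules of Nedić and Bertsekas [6]. The unknown minimum is replaced by the best error seen so far, less a vanishing offset. For the nonincremental method, it is classical that such a rule drives the *best* value to the minimum [7]. The theorem of [1] goes further and gives convergence of the errors and weights themselves. Its proof, the only one we know, passes through six lemmas and four theorems.

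The closest general tools also work in stages. First, a two-case argument shows that the iterates approach a bounded solution set: far from it they move closer, and near it they cannot jump far. This is the method of [6, Sec. 2] for diminishing steps. See also Kiwiel [8] and, for constant steps, Dwork *et al.* [9]. Second, Ostrowski's theorem [10], [11, Cor. 2.7] shows that the set of limit points is connected. Third, a countable connected set in Euclidean space is a point. The convergence results used in the first two stages assume that the steps tend to zero, which for the dynamic rule is part of what must be proved.

This paper replaces the three stages by a single argument. We examine only the cycles in which the weights leave a neighborhood of a set $K$ of minimizers. Along these cycles the error and the learning rate tend to zero automatically. One choice of $K$ then gives convergence of the errors, and another gives convergence of the weights.

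The ingredients have known sources. The estimate for one cycle is due to Nedić and Bertsekas [6], and we reprove it. Exit times from neighborhoods appear in the proof of Ostrowski's theorem and, together with a countability hypothesis, in the convergence conditions of Nurminskii [12]. Restricting attention to steps at which a distance increases is a device of Maingé [13]. Our contribution is to combine them so that one exit argument yields the whole theorem.

Section II describes the procedure and Section III states the results. Section IV contains the proofs. Section V gives two examples concerning the hypotheses, and Section VI concludes.

## II. Online BP Training with Dynamic Learning Rate

Consider a network with $p$ inputs, $n$ hidden neurons, one output, and a continuously differentiable activation function $g$. Let $V\in R^{n\times p}$, with rows $v_i$, and $\omega\in R^n$ be its weights. The training example $(x^j,t^j)$ has the individual error

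$$E_j(\omega,V)=\frac12\Big(t^j-g\Big(\sum_{i=1}^n\omega_i\,g(v_ix^j)\Big)\Big)^2,\qquad j=0,\dots,J-1.$$

We regard $w=(\omega,V)$ as a vector in $R^d$, $d=n(p+1)$, with the Euclidean norm. The form of $E_j$ will play no role. From now on $E_0,\dots,E_{J-1}$ are arbitrary continuously differentiable functions on $R^d$, and $E=\sum_jE_j$. As in [1], we write $E^*=\min E$ and denote the nonempty set of minimizers by $\Omega^*$.

The training procedure is

$$w^{mJ+j+1}=w^{mJ+j}-\eta_m\nabla E_j(w^{mJ+j}),\qquad 0\le j<J,\quad m\ge0. \tag{1}$$

Let $u_m=w^{mJ}$ be the weight at the start of cycle $m$. The initial rate $\eta_0>0$ is arbitrary. For $m\ge1$,

$$\eta_m=\beta_m\frac{E(u_m)-E_m^{lev}}{C^2},\qquad 0<\underline\beta\le\beta_m\le\overline\beta<2, \tag{2}$$

$$E_m^{lev}=\min_{1\le k\le mJ}E(w^k)-\delta_m, \tag{3}$$

where the offsets satisfy

$$\delta_m>0,\qquad\delta_m\to0,\qquad\sum_m\delta_m=\infty. \tag{4}$$

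*Remark 1:* The last condition in [1] is $\sum\delta_m^2=\infty$. It implies ours, because $\delta_m^2\le\delta_m$ for large $m$.

## III. Global Convergence Results

*Assumption 1:* Every subsequence of $\{u_m\}$ along which $E$ is bounded is itself bounded.

This holds if $E(w)\to\infty$ as $\|w\|\to\infty$, which is Assumption 1 of [1]. It also holds if the weight sequence is bounded, which is the alternative in [1, Remark 4].

*Assumption 2:* Each $E_j$ is convex, $\|\nabla E_j(w)\|\le C_j$ for all $w$, and the constant $C>0$ in (2) satisfies $C\ge\sum_{j=0}^{J-1}C_j$.

In [1] the lower bound on $C$ is imposed within the proof of Lemma 1, with the sum misprinted as starting at $j=1$. Section V-A shows that it cannot be omitted.

*Assumption 3:* The sequence $\{u_m\}$ has at most countably many limit points.

Write $\rho(w,K)=\inf_{y\in K}\|w-y\|$ for the distance from $w$ to a nonempty set $K$.

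*Theorem 1:* Under Assumptions 1 and 2, the procedure (1)–(4) satisfies

$$\rho(w^k,\Omega^*)\to0,\qquad E(w^k)\to E^*,\qquad\eta_m\to0.$$

*Theorem 2:* Under Assumptions 1–3, the sequence $\{w^k\}$ generated by (1)–(4) converges to a point of $\Omega^*$. Assumption 3 may be replaced by the condition that $\Omega^*$ is finite.

Theorem 1 contains Theorems 2 and 3 of [1], and Theorem 2 contains Theorems 1 and 4 of [1]. Both include the iterates inside the cycles.

*Remark 2:* For the network error of Section II, $E_j(0,V)$ does not depend on $V$. Thus that error is never coercive, and convexity would force $E_j$ to be independent of $V$ everywhere. The substance of the theorem therefore lies in its form for general finite sums, asserted in [1, Remark 2]. We prove that form and make no use of this degeneracy.

## IV. Proof of the Main Results

Assumptions 1 and 2 are in force throughout, and $m\ge1$. Put

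$$e_m=E(u_m)-E^*,\qquad\kappa=2-\overline\beta>0.$$

The minimum in (3) lies between $E^*$ and $E(u_m)$. Hence $\delta_m\le E(u_m)-E_m^{lev}\le e_m+\delta_m$, and

$$\underline\beta\,\delta_m\le C^2\eta_m\le\overline\beta\,e_m+2\delta_m. \tag{5}$$

### A. Two Lemmas

*Lemma 1:* For $0\le j\le J$ and every $y\in\Omega^*$,

$$\|w^{mJ+j}-u_m\|\le C\eta_m, \tag{6}$$

$$\|u_{m+1}-y\|^2\le\|u_m-y\|^2-\eta_m(\kappa e_m-2\delta_m). \tag{7}$$

*Proof:* Let $z_j=w^{mJ+j}$ and $s_j=\sum_{i<j}C_i$. By (1), $\|z_j-u_m\|\le\eta_ms_j$, which gives (6). For $j<J$, the function $E_j$ is convex and $C_j$-Lipschitz, so

$$\langle\nabla E_j(z_j),z_j-y\rangle\ge E_j(z_j)-E_j(y)\ge E_j(u_m)-E_j(y)-\eta_mC_js_j.$$

Expanding the square and using $2C_js_j+C_j^2=s_{j+1}^2-s_j^2$, we get

$$\|z_{j+1}-y\|^2\le\|z_j-y\|^2-2\eta_m\big(E_j(u_m)-E_j(y)\big)+\eta_m^2(s_{j+1}^2-s_j^2).$$

Summing over $j$ gives $\|u_{m+1}-y\|^2\le\|u_m-y\|^2-\eta_m(2e_m-C^2\eta_m)$. Now (7) follows from (5). ∎

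Let $L$ be the set of those limit points of $\{u_m\}$ that lie in $\Omega^*$. Assumption 1 and the continuity of $E$ give the following property.

(P) Every subsequence of $\{u_m\}$ along which $e_m\to0$ has a limit point in $L$.

*Lemma 2:*

1) The set $L$ is nonempty.
2) Let $\emptyset\ne K\subset L$ and $r>0$. If no point of $L$ is at distance exactly $r$ from $K$, then $\rho(u_m,K)<r$ for all large $m$.

*Proof:* 1) By (4) and (5), $\sum\eta_m=\infty$. If $\liminf e_m>0$, then $\kappa e_m-2\delta_m$ eventually exceeds a positive constant, and (7) forces $\|u_m-y\|^2\to-\infty$. Hence $\liminf e_m=0$, and (P) applies.

2) Since $K$ contains a limit point, $\rho(u_m,K)<r$ infinitely often. If the claim fails, there are therefore infinitely many $m$ with

$$\rho(u_m,K)<r\le\rho(u_{m+1},K). \tag{8}$$

In each such cycle the distance to some $y\in K$ increases, so (7) gives $\kappa e_m<2\delta_m$. Along these $m$ we thus have $e_m\to0$, and then $\eta_m\to0$ by (5). By (6) and (8),

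$$r-C\eta_m\le\rho(u_m,K)<r.$$

The limit point in $L$ supplied by (P) is therefore at distance exactly $r$ from $K$, a contradiction. ∎

### B. Proof of Theorem 1

Take $K=L$ in Lemma 2. Every $r>0$ qualifies, so $\rho(u_m,\Omega^*)\le\rho(u_m,L)\to0$. Since $E$ is $C$-Lipschitz,

$$0\le E(w)-E^*\le C\rho(w,\Omega^*)\qquad\text{for all }w. \tag{9}$$

Thus $e_m\to0$, and $\eta_m\to0$ by (5). Now (6) gives $\rho(w^k,\Omega^*)\to0$, and (9) gives $E(w^k)\to E^*$. ∎

### C. Proof of Theorem 2

Under either hypothesis, $L$ is at most countable. Choose $y\in L$ and take $K=\{y\}$ in Lemma 2. All but countably many $r>0$ qualify, so $u_m\to y$. Hence $e_m\to0$, and (5) and (6) give $w^k\to y$. ∎

*Remark 3:* The proof of Theorem 2 does not use Theorem 1. In particular, it does not need to know beforehand that the whole sequence is bounded or that all its steps tend to zero. Table I shows what has been removed.

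**TABLE I. Comparison of the Arguments**

| Task | Proof in [1] | Route through standard tools | This paper |
|---|---|---|---|
| Estimate for one cycle | Lemma 1 | Estimate of [6] | Lemma 1 |
| $\liminf e_m=0$ | Lemma 2 | Summation | Summation |
| Approach to $\Omega^*$ | Lemmas 3 and 4, and a two-case induction run twice | Two-case induction with shrinking sublevel sets | Lemma 2 with $K=L$ |
| Convergence to a point | Lemmas 5 and 6 | Ostrowski's theorem and the cardinality of connected sets | Lemma 2 with $K=\{y\}$ |

*Remark 4:* The proof of [1, Lemma 2] bounds the running minimum in (3) from below by $\liminf E(u_m)$. This is not justified at that stage, since an early iterate might have a smaller error. The bound (5) uses only that the running minimum is at least $E^*$.

## V. Illustrative Examples

Both examples take $d=J=1$, $\beta_m=1$, and

$$E(w)=\begin{cases}(1+w^2)/2,&|w|\le1,\\ |w|,&|w|\ge1.\end{cases}$$

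This function is convex, coercive, and continuously differentiable, with $C_0=1$ and $\Omega^*=\{0\}$.

### A. The Constant $C$ Cannot Be Arbitrary

Let $C=1/2$, $\delta_m=1/\sqrt m$, $w^0=3$, and $\eta_0=4$. Then $w^1=-1$ and $w^2=3$. As long as $|w^k|\ge3$ for $2\le k\le m$, the running minimum equals $1$, so $\eta_m=4(|w^m|-1+\delta_m)$ and

$$|w^{m+1}|=\eta_m-|w^m|\ge3|w^m|-4\ge|w^m|+2.$$

Hence the weights and the errors diverge.

### B. The Offsets Cannot Be Summable

Let $\{\delta_m\}_{m\ge0}$ be any positive summable sequence. Take $C=1$, $\eta_0=\delta_0$, and $w^0=2+\sum_m\delta_m$. Inductively, each iterate has the smallest error so far, so $\eta_m=\delta_m$ and $w^{m+1}=w^m-\delta_m$. Thus $w^m\to2\notin\Omega^*$. Among positive offsets tending to zero, $\sum\delta_m=\infty$ is therefore exactly the condition under which Theorem 1 holds for all problems and initial weights.

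## VI. Conclusion

The global convergence theorems of [1] follow from the classical estimate for one cycle and a single exit argument. Applied to the set of optimal limit points, that argument gives convergence of the errors. Applied to one such point, it gives convergence of the weights. The same proof covers coercive errors and bounded weight sequences, and it allows every nonsummable sequence of positive offsets tending to zero.
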